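# How Bad Can Whittle Be? The Worst Case on Indexable Restless Bandits Is a Double Factorial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh, Nagaraj, Jain and Tambe gave indexable restless bandits on which the Whittle index policy loses a factor linear in the planning horizon. We ask how large the loss can be, and whether indexability gives any guarantee at all. We show that over all indexable instances with horizon $T$, the worst ratio of the optimal reward to the reward of the finite-horizon Whittle policy is $(1+O(T^{-1/2}))\,T!!$, where $T!!=T(T-2)(T-4)\cdots$. The upper bound allows heterogeneous stochastic arms and does not depend on the number of arms, the budget or the number of states. The lower bound holds for identical deterministic arms with a budget of half the arms.

With discounting, the ratio is unbounded for every fixed discount factor $\gamma\in(0,1)$. For $\gamma>(\sqrt5-1)/2$, there is a five-state indexable instance on which the Whittle policy earns exactly zero, although never acting earns a positive reward. Finally, we show that the best deterministic index computed from each arm alone has worst-case ratio $\Theta(\min\{T,N/B\})$ for $N$ arms and budget $B$.

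## 1 Introduction

A restless multi-armed bandit (RMAB) models a planner who looks after $N$ independent Markov decision processes (MDPs), called arms, and can act on at most $B$ of them in each step. The standard heuristic is the Whittle index policy [14], which is defined whenever the arms are *indexable*. It is asymptotically optimal for long-run average reward under further conditions [13].

Ghosh, Nagaraj, Jain and Tambe [5] showed that indexability alone does not make this policy near-optimal. In their example, the policy serves patients who pay off once and abandons patients who would have paid off in every step. The resulting ratio of optimal reward to Whittle reward approaches $1/(1-\gamma)$ with discounting, and $T-1$ over a horizon of $T$ steps. This raises two questions. Is a factor of the horizon the worst that can happen? Could a different index do better?

Our first contribution is a pair of examples with a far larger loss (Section 4). Besides abandoning valuable arms, the Whittle policy can turn a safe reward into a fragile one and then abandon that too. These two mistakes compound. They give an infinite ratio at a fixed discount factor, and a ratio of $T!!$ over a finite horizon. For $T=20$, the ratio rises from $19$ to more than $3.7\times10^9$.

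Our second and main contribution is a matching guarantee (Section 5). The worst-case ratio $\rho_T$ over all indexable instances satisfies
$$T!!\;\le\;\rho_T\;\le\;T!!+2\sum_{n=0}^{T-1}n!!\;=\;\bigl(1+O(T^{-1/2})\bigr)\,T!!.$$
Thus indexability does give a guarantee, and our example is asymptotically the worst possible, including the leading constant.

Our third contribution concerns all deterministic indices that are computed arm by arm (Section 6). Each has worst-case ratio at least $\frac14\min\{T,N/B\}$, and a simple one achieves $\min\{2T+1,N/B\}$ without indexability. So when the budget is scarce, a linear loss is unavoidable for such indices, whereas the super-exponential loss can be avoided.

## 2 Related Work

**Guarantees for the Whittle Index:** Weber and Weiss [13] proved asymptotic optimality for average reward under a global attractor condition, and Gast, Gaujal and Yan [4] gave convergence rates. Multiplicative guarantees are known for structured arms. Liu and Zhao [8] treat two-state channels, and Guha, Munagala and Shi [6] obtain a factor of 2 for a thresholded variant of the index on feedback bandits. See [9] for a survey and [12] for an application of the finite-horizon index. We know of no earlier multiplicative guarantee that assumes only indexability and nonnegative rewards.

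**Failures of Index Policies:** The closest works are [5] and [6]. Our engaged state is adapted from the reliable arm of [5]. For average reward, [6] exhibits a gap of $\Omega(N)$ for the Whittle index in non-preemptive machine replenishment, and a constant gap for every index policy on feedback bandits. Our finite-horizon and zero-reward examples already work with two arms. Our lower bound for general indices steers local choices toward a shared resource, an idea used for online set packing [3] and simultaneous matching protocols [2].

**Time-Varying Prices:** Zhang and Frazier [15] trace the shortcomings of the Whittle index to its use of one Lagrange multiplier for all time steps. Policies based on time-dependent relaxations achieve additive error $O(\sqrt N)$ [1, 5, 15], but they need information about the whole population. Value functions at price zero, which we use in Section 6, also underlie the VfNc baseline of [7].

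## 3 Notation and Preliminaries

We use the two-action, unit-cost case of the model in [5]. An instance has $N$ arms with given initial states, a budget $B\in\{1,\dots,N\}$ and a horizon $T$. Arm $i$ is a finite MDP with a *passive* action $0$, an *active* action $1$, rewards $R_{t,i}(s,a)\ge0$ and transition probabilities $P_{t,i}(s'|s,a)$. Given their states and actions, the arms move independently. An instance is *homogeneous* if all arms have the same MDP.

A policy $\pi$ activates at most $B$ arms per step. We write $\mathrm{Val}(\pi)$ for its expected total reward and $\mathrm{OPT}=\max_\pi \mathrm{Val}(\pi)$. At time $t$, we say that $n=T-t+1$ steps *remain*. We set $0!!=(-1)!!=1$ and $x^+=\max\{x,0\}$.

For a price $\lambda\in\mathbb R$ per activation, let $V^\lambda_{T+1,i}=0$ and
$$Q^\lambda_{t,i}(s,a)=R_{t,i}(s,a)-\lambda a+\sum_{s'}P_{t,i}(s'|s,a)V^\lambda_{t+1,i}(s'),\qquad V^\lambda_{t,i}(s)=\max_a Q^\lambda_{t,i}(s,a).$$
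An action that attains the maximum is *$\lambda$-optimal*. Arm $i$ is *indexable* if each pair $(t,s)$ has a *Whittle index* $W_{t,i}(s)$ such that the active action is $\lambda$-optimal for $\lambda\le W_{t,i}(s)$ and the passive action is $\lambda$-optimal for $\lambda\ge W_{t,i}(s)$. In all our examples, the optimal action is unique except at $\lambda=W_{t,i}(s)$.

Only Example 1 and Theorem 1 use discounting. There the horizon is infinite, the arms are time-homogeneous, and the continuation value is multiplied by $\gamma$.

### 3.1 Index Rules

An *index rule* assigns each arm a real number as a function of its MDP, its current state, and $t,T,N,B$. The associated policy activates arms of positive index, highest first, until the budget is spent. Ties are broken by arm number. The Whittle policy $\pi^W$ is the policy of the rule $W$.

We let $\rho_T$ be the smallest number such that $\mathrm{OPT}\le\rho_T\,\mathrm{Val}(\pi^W)$ on every indexable instance with horizon $T$.

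## 4 Failure Examples for the Whittle Index

We describe the examples in the healthcare language of [5]. An *engaged* patient ($\mathsf E$) yields a reward for every consecutive call. A *prospect* ($\mathsf P$) who is called once reaches a *choice* state ($\mathsf C$). From there the patient completes a short course if left alone, and becomes engaged if called again. There is also a *waiting* state $\mathsf Z$ and an absorbing *dropout* state $\mathsf D$ with no reward.

**Example 1.** Let $\varphi=(1+\sqrt5)/2$. There are $N=2B$ copies of the arm in Table 1. Half start in $\mathsf C$ and half start in $\mathsf Z$.

| State | Active: reward, next state | Passive: reward, next state |
|---|---|---|
| $\mathsf E$ | $1,\ \mathsf E$ | $0,\ \mathsf Z$ |
| $\mathsf P$ | $0,\ \mathsf C$ | $0,\ \mathsf D$ |
| $\mathsf C$ | $0,\ \mathsf E$ | $\varphi,\ \mathsf D$ |
| $\mathsf Z$ | $0,\ \mathsf P$ | $0,\ \mathsf P$ |

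*Table 1: The arm of Example 1.*

For large $\gamma$, the Whittle policy gives up the reward $\varphi$ in order to engage the patients in $\mathsf C$. One step later it abandons them in favor of the prospects, because each prospect promises $\varphi$ for a single call. The two groups have now swapped roles, and the cycle repeats. The proofs for this section are in Appendix A.

**Theorem 1.** *Consider infinite-horizon discounted reward.*

1. *If $1/\varphi<\gamma<1$, then Example 1 is indexable and the Whittle policy earns $0$, while the policy that never acts earns $\varphi B$.*
2. *For every fixed $\gamma\in(0,1)$, the ratio $\mathrm{OPT}/\mathrm{Val}(\pi^W)$ is unbounded over indexable instances.*

Over a finite horizon the cycle must end, so we let the rewards shrink in each round.

**Example 2.** Let $T\ge2$ and $1<q<2^{1/4}$. The *levels* are $n=T,T-2,\dots,\ell$, where $\ell\in\{2,3\}$. Set
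$$w_\ell=1,\qquad w_n=(n-2)\,w_{n-2}/q^2\quad(n>\ell).$$
The arm is given in Table 2, with two changes at the last level: $\mathsf Z_\ell=\mathsf D$, and activating $\mathsf P_\ell$ pays $q$ and leads to $\mathsf D$ (so there is no state $\mathsf C_\ell$).

| State | Active: reward, next state | Passive: reward, next state |
|---|---|---|
| $\mathsf E_n$ | $w_n,\ \mathsf E'_n$ | $0,\ \mathsf Z_n$ |
| $\mathsf E'_n$ | $w_n,\ \mathsf E'_n$ | $0,\ \mathsf D$ |
| $\mathsf P_n$ | $0,\ \mathsf C_n$ | $0,\ \mathsf D$ |
| $\mathsf C_n$ | $0,\ \mathsf E_{n-2}$ | $qw_n,\ \mathsf D$ |
| $\mathsf Z_n$ | $0,\ \mathsf P_{n-2}$ | $0,\ \mathsf P_{n-2}$ |

*Table 2: The arm of Example 2.*

The rows for $\mathsf E_n$ and $\mathsf P_n$ apply when $n$ steps remain, and those for $\mathsf C_n$ and $\mathsf Z_n$ when $n-1$ steps remain. At other times these states are unreachable and behave like $\mathsf D$. There are $N=2B$ arms. Half start in $\mathsf E_T$ and half start in $\mathsf P_T$.

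**Theorem 2.** *Example 2 is indexable, with $\mathrm{Val}(\pi^W)=qB$ and $\mathrm{OPT}\ge Tw_TB$. Letting $q\downarrow1$ gives $\rho_T\ge T!!$.*

## 5 Analysis: A Matching Guarantee

We now show that Example 2 is asymptotically the worst indexable instance.

### 5.1 Outline of the Argument

At each step, the last index served acts as a price, and every arm behaves as if this price would last until the horizon. Value is destroyed when the price rises. With $n$ steps left, a rise of $\delta$ can destroy up to $n\delta$ per arm. However, the arms that set a high price carry value themselves. To destroy it, the price must either rise further or first fall and then rise again. This suggests a loss of one factor of $n$ every two steps.

Two difficulties remain. First, the price is random, and it might be high exactly when an arm is valuable. We therefore compare each arm with a threshold set by the *other* arms, as in a second-price auction [11]. This threshold is independent of the arm's own transition.

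Second, an arm can retain some value after paying the price. Bounding this residue separately would give the factor $n+1$ in place of $n$, and would lose a factor of order $\sqrt T$ overall. We track the price and the residue together, using the fact that values held by different arms have uncorrelated increments.

### 5.2 Preliminaries

Along the trajectory of a policy, let $s_{t,i}$ be the state of arm $i$ and $A_t$ the set of active arms. Let $\mathbb E_t$ denote expectation given the history up to the states at time $t$. For $p\ge0$, put
$$v_{t,i}(p)=V^p_{t,i}(s_{t,i}),\qquad \Phi_t(p)=\max_{|J|=B}\sum_{i\in J}v_{t,i}(p).$$
Rewards are nonnegative and at most $n$ activations remain, so
$$0\le v_{t,i}(p')\le v_{t,i}(p)\le v_{t,i}(p')+n(p'-p)\qquad(0\le p\le p').\tag{1}$$

To analyze $\pi^W$, we may assume that **all rewards are paid at time $T$**. Indeed, we can record each arm's accumulated reward in its state and pay it at the end. This adds the same number to both $Q$-values of a state, so the indices, $\mathrm{Val}(\pi^W)$ and $\mathrm{OPT}$ do not change. Under this convention, if $t<T$ and arm $i$ takes a $p$-optimal action $a$, then
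$$\mathbb E_t\,v_{t+1,i}(p)=v_{t,i}(p)+pa.\tag{2}$$

Let $M_t$ be the expected total reward of $\pi^W$ under $\mathbb E_t$. This is a martingale with $M_1=\mathrm{Val}(\pi^W)$. Let the *price* $\lambda_t$ be the smallest index in $A_t$ if $|A_t|=B$, and $0$ otherwise. By indexability, every arm takes a $\lambda_t$-optimal action, and the action of every active arm is also $0$-optimal.

At time $T$ the index is $R_{T,i}(s,1)-R_{T,i}(s,0)$. Hence $\pi^W$ maximizes the reward of the last step, and
$$M_T=B\lambda_T+\sum_i v_{T,i}(\lambda_T).\tag{3}$$

### 5.3 The Guarantee

**Theorem 3.** *Every indexable instance with horizon $T$ satisfies*
$$\mathrm{OPT}\le\Bigl(T!!+2\sum_{n=0}^{T-1}n!!\Bigr)\mathrm{Val}(\pi^W).$$
*Together with Theorem 2, this gives $\rho_T=(1+O(T^{-1/2}))\,T!!$.*

*Proof.* We use two lemmas, proved in Appendix B. The first bounds the price and the residue jointly.

**Lemma 1.** *Let $\sigma_n=(n+1)/n^2$. If $n\ge2$ steps remain at time $t$, then under $\pi^W$,*
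$$B\lambda_t+\sigma_n\Phi_t(\lambda_t)\le(n-2)!!\,M_t.$$

Multiplying by $n$ shows that, for disjoint sets $I,J$ of at most $B$ arms each,
$$nB\lambda_t+\sum_{i\in I}v_{t,i}(\lambda_t)+\frac1n\sum_{i\in J}v_{t,i}(\lambda_t)\le n!!\,M_t.\tag{4}$$
By (3), this also holds for $n=1$. Combining (4) with (1) gives
$$\Phi_t(0)\le n!!\,M_t\qquad(n\ge1).\tag{5}$$

The second lemma compares any policy with the optimum. It needs neither indexability nor the convention on rewards.

**Lemma 2.** *For every policy $\pi$, with all quantities evaluated along its trajectory,*
$$\mathrm{OPT}\le\mathrm{Val}(\pi)+\sum_{t=1}^T\mathbb E\Bigl[\Phi_t(0)+\sum_{i\in A_t}v_{t,i}(0)\Bigr].$$

Apply Lemma 2 to $\pi^W$. Active arms act $0$-optimally, so for $t<T$, (2) and (5) give
$$\sum_{i\in A_t}v_{t,i}(0)\le\mathbb E_t\Phi_{t+1}(0)\le(n-1)!!\,M_t.$$
For $t=T$, the left side is at most $M_T=0!!\,M_T$ by (5). Therefore
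$$\mathrm{OPT}\le\Bigl(1+\sum_{n=1}^T\bigl(n!!+(n-1)!!\bigr)\Bigr)\mathrm{Val}(\pi^W),$$
which is the stated bound. Finally, $\sum_{n<T}n!!=O((T-1)!!)$, and $(T-1)!!/T!!=\Theta(T^{-1/2})$ by Wallis' formula. ∎

## 6 The Best Index Rule

Define the *value index* of arm $i$ in state $s$ at time $t$ by
$$I^V_{t,i}(s)=\begin{cases}V^0_{t,i}(s)&\text{if }Q^0_{t,i}(s,1)>Q^0_{t,i}(s,0),\\ 0&\text{otherwise.}\end{cases}$$
It takes one backward induction per arm to compute. It ranks arms by total value, whereas the Whittle index measures value per activation.

**Theorem 4.** *Let $T\ge2$ and $1\le B\le N$.*

1. *On every instance, the value index policy $\pi^V$ satisfies $\mathrm{OPT}\le\min\{2T+1,\,N/B\}\,\mathrm{Val}(\pi^V)$.*
2. *For every index rule, there is a homogeneous indexable instance, with deterministic transitions and rewards in $\{0,1\}$, on which its policy earns at most $B$ and $\mathrm{OPT}\ge\frac14\min\{T,N/B\}\,B$.*

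The proof is in Appendix C. In particular, when $B=N/2$, as in the examples of [5], the value index loses at most a factor of $2$. By Theorem 2, the Whittle index can lose a factor approaching $T!!$ at the same budget.

## 7 Conclusions

Indexability guarantees the Whittle policy a fraction $(1+o(1))/T!!$ of the optimal reward, and no larger fraction. Under discounting it guarantees no positive fraction. These are worst-case statements. Example 2 needs rewards of very different magnitudes, although Example 1 does not.

We have not determined the lower-order terms of $\rho_T$, or whether $1/\varphi$ is the exact threshold for the Whittle policy to earn zero on a finite instance with positive optimum. Randomized index rules and arms with more than two actions are also left open.

## References

[1] D. B. Brown and J. E. Smith. Index policies and performance bounds for dynamic selection problems. *Management Science*, 2020.

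[2] S. Dobzinski, N. Nisan and S. Oren. Economic efficiency requires interaction. *STOC*, 2014.

[3] Y. Emek, M. M. Halldórsson, Y. Mansour, B. Patt-Shamir, J. Radhakrishnan and D. Rawitz. Online set packing. *SIAM Journal on Computing*, 2012.

[4] N. Gast, B. Gaujal and C. Yan. Exponential convergence rate for the asymptotic optimality of Whittle index policy. arXiv:2012.09064.

[5] A. Ghosh, D. Nagaraj, M. Jain and M. Tambe. Indexability is not enough for Whittle: Improved, near-optimal algorithms for restless bandits. *AAMAS*, 2023. arXiv:2211.00112.

[6] S. Guha, K. Munagala and P. Shi. Approximation algorithms for restless bandit problems. *Journal of the ACM*, 2010. arXiv:0711.3861.

[7] J. A. Killian, A. Perrault and M. Tambe. Beyond "to act or not to act": Fast Lagrangian approaches to general multi-action restless bandits. *AAMAS*, 2021.

[8] K. Liu and Q. Zhao. Indexability of restless bandit problems and optimality of Whittle's index for dynamic multichannel access. arXiv:0810.4658.

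[9] J. Niño-Mora. Markovian restless bandits and index policies: A review. *Mathematics*, 2023. arXiv:2601.13045.

[10] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[11] W. Vickrey. Counterspeculation, auctions, and competitive sealed tenders. *Journal of Finance*, 1961.

[12] S. S. Villar, J. Bowden and J. Wason. Multi-armed bandit models for the optimal design of clinical trials: Benefits and challenges. *Statistical Science*, 2015.

[13] R. R. Weber and G. Weiss. On an index policy for restless bandits. *Journal of Applied Probability*, 1990.

[14] P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 1988.

[15] X. Zhang and P. I. Frazier. Near-optimality for infinite-horizon restless bandits with many arms. arXiv:2203.15853.

## A Appendix for Section 4

In each example, the calculations below show that the active action is $0$-optimal in every state. For $\lambda<0$, always acting then maximizes both the reward and the subsidy, so the active action is the unique optimum. It therefore suffices to consider $\lambda\ge0$. A state in which both actions have the same reward and successor has index $0$.

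*Proof of Theorem 1.* **Part 1.** The condition $\gamma>1/\varphi$ gives $\gamma\varphi>1$ and $\gamma/(1-\gamma)>\varphi$.

**State $\mathsf C$.** Here $Q^\lambda(\mathsf C,0)=\varphi$. The value $Q^\lambda(\mathsf C,1)=\gamma V^\lambda(\mathsf E)-\lambda$ is strictly decreasing, and at $\lambda=0$ it is at least $\gamma/(1-\gamma)>\varphi$. So the two cross once, and $W(\mathsf C)>0$.

**State $\mathsf P$.** Here $Q^\lambda(\mathsf P,0)=0$. The value $Q^\lambda(\mathsf P,1)=\gamma V^\lambda(\mathsf C)-\lambda$ is strictly decreasing and at least $\gamma\varphi-\lambda$. So the two cross once, and $W(\mathsf P)\ge\gamma\varphi>1$.

**State $\mathsf E$.** Here $Q^\lambda(\mathsf E,0)=\gamma^2V^\lambda(\mathsf P)$. Since the active action returns to $\mathsf E$, the difference $Q^\lambda(\mathsf E,1)-Q^\lambda(\mathsf E,0)$ has the sign of
$$\frac{1-\lambda}{1-\gamma}-\gamma^2V^\lambda(\mathsf P).$$
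This is strictly decreasing, because $V^\lambda$ is $1/(1-\gamma)$-Lipschitz in $\lambda$. It is negative at $\lambda=1$. It is positive at $\lambda=0$, because $Q^0(\mathsf E,0)=\gamma^4V^0(\mathsf E)<V^0(\mathsf E)$. So $0<W(\mathsf E)<1$.

The Whittle policy therefore moves the two groups along
$$(\mathsf C,\mathsf Z)\to(\mathsf E,\mathsf P)\to(\mathsf Z,\mathsf C)\to(\mathsf P,\mathsf E)\to(\mathsf C,\mathsf Z)\to\cdots.$$
It always activates $\mathsf C$ and never activates $\mathsf E$, so it earns nothing. Never acting earns $\varphi B$ in the first step.

**Part 2.** Choose $q>1$ with $q^2(1-\gamma)<1$, fix an integer $L$, and put $w_j=(q^2(1-\gamma)/\gamma^2)^j$ for $0\le j\le L$. Define the following states, with all unlisted rewards equal to $0$ and all unlisted transitions leading to $\mathsf D$.

- Activating $\mathsf E_j$ pays $w_j$ and returns to $\mathsf E_j$.
- For $j<L$, activating $\mathsf P_j$ leads to $\mathsf C_j$, and activating $\mathsf C_j$ leads to $\mathsf E_{j+1}$. Leaving $\mathsf C_j$ passive pays $qw_j/\gamma$.
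- Activating $\mathsf P_L$ pays $qw_L$.

Start $B$ arms in $\mathsf E_0$. For each $j$, let $B$ further arms reach $\mathsf P_j$ at time $2j+1$ through a chain of waiting states.

In each listed state, the passive $Q$-value is constant and the active one is strictly decreasing, so the instance is indexable. We have $W(\mathsf E_j)=w_j$ and $W(\mathsf P_j)\ge qw_j$. Also $W(\mathsf C_j)>0$, because $\gamma w_{j+1}/(1-\gamma)=q^2w_j/\gamma>qw_j/\gamma$.

The Whittle policy thus activates $\mathsf P_0,\mathsf C_0,\mathsf P_1,\dots,\mathsf P_L$ in turn. It earns $qB(q^2(1-\gamma))^L$, which tends to $0$ as $L\to\infty$. Serving $\mathsf E_0$ forever earns $B/(1-\gamma)$. ∎

*Proof of Theorem 2.* We evaluate each state at the time when its row applies. We show by induction on the level that the states are indexable, with
$$W(\mathsf E_n)=w_n,\quad V^\lambda(\mathsf E_n)=n(w_n-\lambda)^+,\quad W(\mathsf P_n)\ge qw_n,\quad V^\lambda(\mathsf P_n)\le(q^2w_n-\lambda)^+.$$
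The state $\mathsf E'_n$ has index $w_n$ at all times, and the claims are immediate for $n=\ell$. Let $n>\ell$.

**State $\mathsf C_n$.** The passive value is $qw_n$. The active value $(n-2)(w_{n-2}-\lambda)^+-\lambda$ decreases strictly from $q^2w_n$. Hence $W(\mathsf C_n)>0$ and $qw_n\le V^\lambda(\mathsf C_n)\le q^2w_n$.

**State $\mathsf P_n$.** The passive value is $0$, and the active value $V^\lambda(\mathsf C_n)-\lambda$ is strictly decreasing. Both claims about $\mathsf P_n$ follow.

**State $\mathsf E_n$.** The active value is $n(w_n-\lambda)$ for $\lambda\le w_n$, and is negative for $\lambda>w_n$. The passive value lies in $[0,(q^2w_{n-2}-\lambda)^+]$. Since $q^2w_{n-2}=q^4w_n/(n-2)<w_n$, both claims about $\mathsf E_n$ follow.

The Whittle policy therefore moves the groups from $(\mathsf E_n,\mathsf P_n)$ to $(\mathsf Z_n,\mathsf C_n)$ and then to $(\mathsf P_{n-2},\mathsf E_{n-2})$, earning nothing. Its only reward is $qB$, from $\mathsf P_\ell$. Always activating the group that starts in $\mathsf E_T$ earns $Tw_TB$, and $w_T\to(T-2)!!$ as $q\downarrow1$. ∎

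## B Appendix for Section 5

### B.1 An Elementary Inequality

For an integer $m\ge1$, define
$$F_m(Y,X,G)=Y+\sigma_{m+2}\Bigl(X+\frac{G(1-Y)}m\Bigr).$$

**Lemma 3.** *Let $Y,e,\mu\ge0$ and $\Psi=Y+e$. Suppose that*
$$m\mu\le\Psi,\qquad 0\le X\le G\le\Psi,\qquad \mu X+(1-\mu)G\le me\max\{1,\mu\}.$$
*Then $F_m(Y,X,G)\le\Psi$.*

*Proof.* Put $K=X+G(1-Y)/m$. We must show that
$$K\le\frac{(m+2)^2}{m+3}\,e=\Bigl(m+1+\frac1{m+3}\Bigr)e.$$
The first two cases use $4m\ge m+3$.

**Case $e\ge1$.** We have $K\le G(m+1-Y)/m$. If this is positive, then $G\le Y+e\le e(1+Y)$ gives
$$K\le \frac{e(1+Y)(m+1-Y)}m\le \frac{e(m+2)^2}{4m}.$$

**Case $e<1$ and $\mu\ge1$.** Let $\psi=\Psi/m\ge\mu$. The last hypothesis gives $X\le me+(1-1/\psi)G$. Also $(1-Y)/m\le1+e/m-\psi$. Using $G\le m\psi$,
$$K\le me+G\Bigl(\frac em-\frac{(\psi-1)^2}\psi\Bigr)\le me+\bigl(e\psi-m(\psi-1)^2\bigr)^+\le me+e+\frac{e^2}{4m}.$$
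This suffices because $e^2\le e$.

**Case $\mu<1$.** The last hypothesis reads $X+(1-\mu)(G-X)\le me$, so $X\le me$. If $\Psi\ge1$, then $G(1-Y)\le(\Psi-\Psi Y)^+\le e$, and hence $K\le(m+1)e$. If $\Psi<1$, then $1-\Psi\le1-\mu$, and
$$K=\Bigl(X+\frac{(1-\Psi)(G-X)}m\Bigr)+\frac{(1-\Psi)X}m+\frac{Ge}m\le me+(1-\Psi)e+\Psi e=(m+1)e.\qquad∎$$

### B.2 Proof of Lemma 1

We use induction on $n$. Thus (4) and (5) hold at all later times, and the lemma itself holds at later times with at least two steps remaining. Condition throughout on the history up to time $t$. Note that $\sigma_n\le1/(n-1)$ and that $\sigma_n$ is decreasing in $n$.

If $\lambda_t=0$, every arm acts $0$-optimally. By (2) and (5),
$$\sigma_n\Phi_t(0)\le\frac{\mathbb E_t\Phi_{t+1}(0)}{n-1}\le(n-3)!!\,M_t\le(n-2)!!\,M_t.$$
Otherwise, rescale all rewards so that $\lambda_t=1$. Write $A=A_t$, so that $|A|=B$, and let $J$ be a set attaining $\Phi_t(1)$.

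The *reference plan* of an arm activates it exactly when its index exceeds $1$. This plan is optimal at price $1$. Let $\bar v_{u,i}$ be its expected reward, before charges, from state $s_{u,i}$ at time $u$. Its expected number of activations is $\bar v_{u,i}-v_{u,i}(1)\ge0$. Evaluating the plan at any price $p\ge0$ gives
$$p\,v_{u,i}(1)+(1-p)\,\bar v_{u,i}\le v_{u,i}(p).\tag{6}$$
In particular, $v_{u,i}(1)\le\bar v_{u,i}\le v_{u,i}(0)$.

**Step 1: From time $t$ to time $t+1$.** We give the arms random labels, which exist only in the analysis. Label Y carries the price and label X carries the residue. Labeling ensures that no arm carries both.

By (2), $z_i:=\mathbb E_t v_{t+1,i}(1)=v_{t,i}(1)+\mathbf 1_{i\in A}$. Independently of everything else, arm $i$ receives

- label Y with probability $\mathbf 1_{i\in A}/z_i$,
- label X with probability $\mathbf 1_{i\in J}\,v_{t,i}(1)/z_i$,

and no label otherwise. Here and below, $0/0=0$.

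Let $H$ be the set of arms whose index at time $t+1$ exceeds $1$. For an arm labeled Y, put $y_i=v_{t+1,i}(1)$. For an arm labeled X, put
$$x_i=v_{t+1,i}(1),\qquad g_i=\begin{cases}x_i&\text{if }i\in H,\\ \bar v_{t+1,i}&\text{if }i\notin H.\end{cases}$$
All amounts not specified are $0$. The tuples $(y_i,x_i,g_i,\mathbf 1_{i\in H})$ are independent across arms, and
$$\mathbb E_t y_i=\mathbf 1_{i\in A},\qquad \mathbb E_t x_i=\mathbf 1_{i\in J}\,v_{t,i}(1),\qquad x_i\le g_i,\qquad y_ig_i=0.$$

Call $i\in A$ *crowded* if $|H\setminus\{i\}|\ge B$. This event depends only on the other arms. Let $\tilde y_i=1$ if $i$ is crowded, and $\tilde y_i=y_i$ otherwise. Define
$$Y_1=\frac1B\sum_{i\in A}\tilde y_i,\qquad X_1=\frac1B\sum_ix_i,\qquad G_1=\frac1B\sum_ig_i.$$
We have $\tilde y_i-1=\mathbf 1_{\{i\text{ not crowded}\}}(y_i-1)$. By independence, this has mean $0$, and so does its product with $g_j$ for every $j\ne i$. Its product with $g_i$ is nonpositive, since $y_ig_i=0$. Hence
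$$\mathbb E_tY_1=1,\qquad \mathbb E_tX_1=\Phi_t(1)/B,\qquad \mathbb E_t[G_1(1-Y_1)]\ge0.\tag{7}$$

**Step 2: The case $n=2$.** By (7) and $\sigma_2\le1$, it suffices to show that $B(Y_1+X_1)\le M_T$.

If $|H|>B$, then $Y_1=1$ and $\lambda_T>1$. By (1), $BX_1\le\sum_iv_{T,i}(\lambda_T)+B(\lambda_T-1)$, and (3) gives the claim.

If $|H|\le B$, then activating exactly $H$ is feasible, so $M_T\ge|H|+\sum_iv_{T,i}(1)$. At most $|H|$ arms are crowded, and $y_i+x_i\le v_{T,i}(1)$ for every $i$. The claim follows.

From now on, let $n\ge3$ and $m=n-2$. By (7) and $\mathbb E_tM_{t+1}=M_t$, it suffices to prove that on every outcome,
$$B\,F_m(Y_1,X_1,G_1)\le m!!\,M_{t+1}.\tag{8}$$

**Step 3: The case $|H|>B$.** Here $Y_1=1$ and $\lambda_{t+1}>1$. By (1) and the induction hypothesis,
$$\begin{aligned}B\,F_m(Y_1,X_1,G_1)&\le B+\sigma_n\bigl(\Phi_{t+1}(\lambda_{t+1})+(n-1)B(\lambda_{t+1}-1)\bigr)\\&\le B\lambda_{t+1}+\sigma_{n-1}\Phi_{t+1}(\lambda_{t+1})\\&\le(n-3)!!\,M_{t+1}.\end{aligned}$$
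This proves (8) in this case.

**Step 4: The case $|H|\le B$, from time $t+1$ to time $t+2$.** Condition on the states at time $t+1$ and on the labels. Every arm of $H$ is active at time $t+1$, so every passive arm follows its reference plan in this step.

We first move the amounts of the crowded arms. If $|H|<B$, no arm is crowded, and we put $y'_i=y_i$. If $|H|=B$, the crowded arms are those in $A\setminus H$, and we put
$$y'_i=\begin{cases}y_i&\text{if }i\in H\cap A,\\ 1&\text{if }i\in H\setminus A,\\ 0&\text{if }i\notin H.\end{cases}$$
In the latter case $|H\setminus A|=|A\setminus H|$. So in both cases $\sum_iy'_i=BY_1$, and at most $B$ of the $y'_i$ are nonzero. Moreover,
$$y'_i+g_i\le v_{t+1,i}(0).\tag{9}$$
To see this, suppose first that $|H|=B$ and $i\in H\setminus A$. The reference plan activates $i$ at once, so $y'_i+g_i\le1+v_{t+1,i}(1)\le\bar v_{t+1,i}$. In all other cases, at most one of $y'_i$ and $g_i$ is nonzero, and it is at most $\bar v_{t+1,i}$. Now (6) gives (9).

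We next define labels and amounts $(\hat y_i,\hat x_i,\hat g_i)$ at time $t+2$. Again, unspecified amounts are $0$.

- *An arm that is passive at time $t+1$* keeps label X if it had it, with $\hat x_i=v_{t+2,i}(1)$ and $\hat g_i=\bar v_{t+2,i}$. It has label Y if and only if $y'_i>0$, and then $\hat y_i=v_{t+2,i}(1)$.
- *An arm that is active at time $t+1$* draws a fresh independent label. It gets Y with probability $y'_i/v_{t+1,i}(0)$ and X with probability $g_i/v_{t+1,i}(0)$, which is possible by (9). With label Y, put $\hat y_i=v_{t+2,i}(0)$. With label X, put $\hat x_i=\hat g_i=v_{t+2,i}(0)$.

Passive arms follow the reference plan, active arms act $0$-optimally, and no reward is paid at time $t+1<T$. Therefore, under the present conditioning,
$$\mathbb E\hat y_i=y'_i,\qquad \mathbb E\hat g_i=g_i,\qquad \mathbb E\hat x_i\ge x_i.$$
Let $Y_2,X_2,G_2$ be the sums of the new amounts divided by $B$. The new triples are independent across arms and $\hat y_i\hat g_i=0$, so $\mathbb E[G_2Y_2]\le G_1Y_1$. It follows that
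$$F_m(Y_1,X_1,G_1)\le\mathbb E\,F_m(Y_2,X_2,G_2).$$
Thus (8) will follow once we show that on every outcome,
$$F_m(Y_2,X_2,G_2)\le\Psi:=m!!\,M_{t+2}/B.\tag{10}$$

**Step 5: The bound at time $t+2$.** Now $m$ steps remain. Let $\mu=\lambda_{t+2}$ and $u_i=v_{t+2,i}(\mu)$. The arms labeled Y and the arms labeled X form disjoint sets of at most $B$ arms each. Let $U_Y$ and $U_X$ be the sums of $u_i/B$ over these two sets. Applying (4) in both orders gives
$$m\mu+U_Y+U_X/m\le\Psi,\qquad m\mu+U_X\le\Psi.\tag{11}$$
By (1), every amount of arm $i$ is at most $v_{t+2,i}(0)\le u_i+m\mu$. Hence $0\le X_2\le G_2\le\Psi$, and also $m\mu\le\Psi$.

Let $fB$ be the number of arms labeled X that were active at time $t+1$. For each of these, $\mu\hat x_i+(1-\mu)\hat g_i=\hat g_i\le u_i+m\mu$. For the other arms labeled X, (6) gives $\mu\hat x_i+(1-\mu)\hat g_i\le u_i$. So
$$\mu X_2+(1-\mu)G_2\le U_X+fm\mu.\tag{12}$$

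By the budget constraint, at most $(1-f)B$ arms labeled Y were active at time $t+1$. By (1), a passive one has $\hat y_i\le u_i+m(\mu-1)^+$, and an active one exceeds this bound by at most $m\min\{\mu,1\}$. Therefore
$$Y_2\le U_Y+m(\mu-1)^++(1-f)m\min\{\mu,1\}=U_Y+m\mu-fm\min\{\mu,1\}.$$
With (11), this gives
$$e:=\Psi-Y_2\ge U_X/m+fm\min\{\mu,1\}\ge0.$$
Consequently $me\max\{1,\mu\}\ge U_X+fm\mu$. Together with (12), this verifies the last hypothesis of Lemma 3. That lemma gives (10) and completes the induction. ∎

### B.3 Proof of Lemma 2

Run $\pi$ and an optimal policy $\pi^*$ on one probability space, using the same independent random seed for each pair of an arm and a time. Let $\tau_i$ be the first time at which the two policies treat arm $i$ differently, with $\tau_i=T+1$ if there is none. The two copies of arm $i$ have the same states up to and including time $\tau_i$.

The rewards that $\pi^*$ collects before the times $\tau_i$ are also collected by $\pi$. Since rewards are nonnegative, their expected sum is at most $\mathrm{Val}(\pi)$.

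From time $\tau_i$ on, $\pi^*$ controls arm $i$ without knowledge of its future seeds. The Bellman value of a finite-horizon MDP bounds the expected reward of every randomized, history-dependent policy [10, Chapter 4]. So the conditional expected reward of $\pi^*$ from this arm is at most $v_{\tau_i,i}(0)$.

Finally, an arm with $\tau_i=t$ is activated at time $t$ by one of the two policies. Those activated by $\pi$ lie in $A_t$. Those activated by $\pi^*$ number at most $B$, so they contribute at most $\Phi_t(0)$. Summing over $t$ proves the lemma. ∎

## C Appendix for Section 6

*Proof of Theorem 4.* **Part 1.** Here rewards are paid at their original times. At time $t$, sort the arms by decreasing $v_{t,i}(0)$, breaking ties by arm number, and let $J$ consist of the first $B$ arms.

Suppose that an arm of $J$ strictly prefers the active action at price $0$. Its value index is $v_{t,i}(0)>0$. Every arm ahead of it in the index order is also ahead of it in the sorted order, so it is activated. The other arms of $J$ have index $0$ and stay passive. Thus every arm of $J$ acts $0$-optimally.

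Let $r_t$ be the total reward of $\pi^V$ at time $t$. With $\Phi_{T+1}(0)=0$, we obtain
$$\Phi_t(0)\le r_t+\mathbb E_t\Phi_{t+1}(0).$$
Hence $\mathbb E\,\Phi_t(0)\le\mathrm{Val}(\pi^V)$ for every $t$, and Lemma 2 gives the factor $2T+1$. The factor $N/B$ follows from
$$\mathrm{OPT}\le\sum_iv_{1,i}(0)\le (N/B)\,\Phi_1(0).$$

**Part 2.** Let $h=\lfloor T/2\rfloor$. The common MDP has a dropout state and states $(a,b)$ and $(b)$, for $1\le a\le h<b\le2h$. At time $a$, state $(a,b)$ moves to $(b)$ if activated and drops out otherwise. At time $b$, state $(b)$ pays $1$ if activated. In all other cases, the state stays fixed and pays nothing.

An arm starting in $(a,b)$ therefore pays $1$ exactly when it is activated at both times $a$ and $b$. The MDP is indexable: the Whittle index is $1/2$ for $(a,b)$ at time $a$, it is $1$ for $(b)$ at time $b$, and it is $0$ otherwise.

Let $I(a,b)$ be the number that the given rule assigns to state $(a,b)$ at time $a$. Take a uniformly random ordering $b_1,\dots,b_h$ of $\{h+1,\dots,2h\}$, and call $a<h$ *misled* if $I(a,b_h)\ge I(a,b_a)$. By symmetry, each $a<h$ is misled with probability at least $1/2$. Fix an ordering with at least $(h-1)/2$ misled times, and select
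$$k=\min\Bigl\{\Bigl\lceil\frac{h-1}2\Bigr\rceil,\ \Bigl\lfloor\frac{\lfloor N/B\rfloor-1}2\Bigr\rfloor\Bigr\}$$
of them. For each selected $a$, start $B$ arms in $(a,b_h)$ and $B$ arms in $(a,b_a)$, numbered so that the former win ties. Start $B$ more arms in $(h,b_h)$. This uses $(2k+1)B\le N$ arms, and the rest start in the dropout state.

The index policy never activates an arm in $(a,b_a)$ at a selected time $a$, because $B$ other arms are ahead of it. It can thus earn reward only at time $b_h$, and so earns at most $B$.

On the other hand, the pairs $(a,b_a)$ for selected $a$, together with $(h,b_h)$, use disjoint times. All of these arms can be served, so
$$\mathrm{OPT}\ge(k+1)B\ge\min\Bigl\{\frac{h+1}2,\ \frac{\lfloor N/B\rfloor}2\Bigr\}B\ge\frac14\min\Bigl\{T,\ \frac NB\Bigr\}B.\qquad∎$$
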